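# Global stability of an autocatalytic integral feedback circuit: exact thresholds for small or slow networks, and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autocatalytic integral controller of Briat, Zechner and Khammash is known to stabilize a stable unimolecular network locally when its stability coefficient $\alpha$ is below a threshold $\bar\alpha$. We give a frequency-domain test under which stability is global for every $\alpha\le\bar\alpha$, the endpoint included. We verify the test, for all rate constants, for networks of two or three species in which every path from the actuated to the controlled species visits all the species. We also verify it for an arbitrary stable unimolecular network in series with a sufficiently slowly degraded species. For cascades of any length, we prove global stability for $\alpha<\bar\alpha/4$. Some hypothesis on the network is necessary: in a three-species feedforward loop, regulation can fail at an arbitrarily small fraction of $\bar\alpha$.

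## Introduction

Integral feedback allows a cell to bring a concentration back to its set-point after a lasting disturbance. Briat, Zechner and Khammash [1] realized it with one autocatalytic species and three reactions. For stable unimolecular networks, they proved that the positive equilibrium is locally exponentially stable when $\alpha<\bar\alpha$. The local theory was developed further in [2]. However, a circuit is often switched on with its species absent, and its reference may change by large steps. Local stability covers neither situation. Global questions have recently been addressed for the related antithetic controller [3]. Its trajectories are bounded for stable positive linear plants [4], and its equilibrium is globally stable for first-order plants [5].

The autocatalytic loop is a logistic equation with a distributed delay. For a single discrete delay, Wright's conjecture [6] states that the local and global thresholds coincide, and it was proved with computer assistance in [7, 8]. For more general delays, the usual global results require the product of the growth rate and the delay to be small [9, 10]. Such conditions ignore the stabilizing effect of spreading the delay [11], and they miss most of the stable range of a gene expression network. Popov-type results for integral control [12] require a sector bound on the nonlinearity. Here the nonlinearity is $e^z-1$, which leaves the sector determined by its slope at the origin. Local stability without global stability is known for a delayed logistic equation with instantaneous positive feedback [13], a term that our loop does not have.

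This paper replaces local by global stability in the theorem of [1], with no loss in the range of $\alpha$, for the two families of networks described in the abstract. To our knowledge, these exact global thresholds are new. We also show that the same improvement is false for general unimolecular networks. The main proof combines three classical tools: the Lotka–Volterra first integral, the Popov inequality, and the treatment of time-varying weights by shifted positive realness due to Freedman and Zames [14]. The new ingredient is an exact identity that makes them work together at the stability boundary.

## Results and Discussion

**The reaction network and the controller.** The closed loop of [1], with a constant basal production $b$, is
$$\dot x=Ax+Bkv+b,\qquad \dot v=\alpha v(\mu-y),\qquad y=Cx, \tag{1}$$
where $x\in\mathbb R^d_{\ge0}$ and $\alpha,k,\mu>0$.

**Assumptions.** Throughout the paper, $A$ is Metzler and Hurwitz stable, $B$, $C$ and $b$ are nonnegative, and
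$$g:=-CA^{-1}B>0,\qquad \mu_b:=\mu+CA^{-1}b>0 .$$
These are the assumptions of [1]. The last one says that basal production alone keeps the output below the reference. The equilibrium of interest is $v^*=\mu_b/(kg)$, $x^*=-A^{-1}(Bkv^*+b)$. We call it *globally asymptotically stable* (GAS) if it is Lyapunov stable and attracts every solution with $x(0)\ge0$ and $v(0)>0$.

**The local threshold.** Put
$$H(s)=C(sI-A)^{-1}B/g,\qquad r=\alpha\mu_b .$$
Let $\bar r$ be the smallest $r>0$ for which $s+rH(s)$ has a zero on the imaginary axis, with $\bar r=\infty$ if there is none. Set $\bar\alpha=\bar r/\mu_b$. The equilibrium is locally exponentially stable for $0<\alpha<\bar\alpha$ [1].

**Global stability up to the threshold.** Theorem S2.1 gives three conditions on $H$ under which the equilibrium is GAS for all $0<\alpha\le\bar\alpha$ and all $k>0$. They are checked at the single value $r=\bar r$. We prove that they hold in the following cases.

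1. *Small networks* (Theorem S3.1). The actuated species is $X_1$, the controlled species is $X_d$, and either $d=2$, or $d=3$ and no reaction produces $X_3$ directly from $X_1$. Reversible steps and positive feedback inside the network are allowed. The equilibrium is then GAS **if and only if** $\alpha\le\bar\alpha$.
2. *Networks with a slow species* (Theorem S3.3). A fixed network of any size and topology produces the controlled species, which does not act back on it and is degraded at rate $\gamma$. If $\gamma$ is small enough, the equilibrium is GAS for all $\alpha\le\bar\alpha$ and is unstable just above $\bar\alpha$.

**Cascades of arbitrary length.** Consider a chain of at least two first-order steps. Let $\theta$ be the sum of all lifetimes but the longest, divided by the longest. The equilibrium is GAS whenever (Proposition S4.1)
$$\alpha<\max\Big\{\frac14,\ \frac{2-\theta}{2+2\theta}\Big\}\,\bar\alpha .$$

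**Failure in a feedforward loop.** The exclusion of the direct reaction in case 1 cannot be dropped. Theorem S5.1 exhibits three-species networks, indexed by a large parameter $N$, with $\bar r\ge N^2/4$. For every $r\ge N^{3/2}$, a circuit started with $x(0)=0$ and $0<v(0)\le v^*$ returns to $y\le\mu/4$ at arbitrarily large times. Hence no fixed fraction of $\bar\alpha$ is safe for all networks, and three is the smallest number of species for which the two thresholds can differ.

**Perfect adaptation.** Basal production lowers $r$ and leaves $H$ unchanged. Under the conditions of Theorem S2.1, a controller with $\alpha\mu\le\bar r$ therefore rejects every admissible constant $b$ from every initial state with $v(0)>0$. The gain $k$ remains free, so it can still be used to reduce the metabolic load as in [1].

**Control of gene expression.** Let $\tau=-H'(0)$ be the mean delay of the network. For mRNA and protein with degradation rates $\gamma_1,\gamma_2$, the exact global condition is $r\le\gamma_1+\gamma_2$. Thus $\bar r\tau=(\gamma_1+\gamma_2)^2/(\gamma_1\gamma_2)$, which is at least $4$ and can be arbitrarily large. By comparison, a bound on $r\tau$ valid for all networks cannot exceed $\pi/2$, the limit of $\bar r\tau$ for long chains of identical steps.

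With a maturation step, let $\gamma_1,\gamma_2,\gamma_3$ be the total removal rates of the three species. The exact global condition is
$$r\le\frac{(\gamma_1+\gamma_2)(\gamma_1+\gamma_3)(\gamma_2+\gamma_3)}{(\gamma_1+\gamma_2+\gamma_3)^2}.$$
For the parameters simulated in [1], this gives $\bar r\approx1.687$ and $\bar r\tau\approx3.2$.

**Limitations.** We do not know whether the two thresholds coincide for every cascade of four or more steps. The smallness of $\gamma$ in case 2 depends on the network and is not given by a formula, although the test itself can be checked for any given $\gamma$. Bimolecular networks are not treated.

# Supplementary Material

## S1 Preliminaries

### S1.1 Normalized variables

The function $h(t)=Ce^{At}B/g$ is a probability density on $[0,\infty)$ with Laplace transform $H$ and mean $\tau$. Its tail $\bar h(t)=\int_t^\infty h$ has transform $(1-H)/s$ and integral $\tau$. We write $(h*f)(t)=\int_0^\infty h(s)f(t-s)\,ds$. Define
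$$u=v/v^*,\qquad m=-CA^{-1}(x-x^*)/\mu_b,\qquad \psi=m-r^{-1}\log u .$$
Differentiating along (1) gives
$$\dot\psi=u-1. \tag{2}$$

### S1.2 Reduction to compact invariant sets

Let $\mathcal X=\mathbb R^d_{\ge0}\times(0,\infty)$. Invariance always refers to both directions of time.

**Proposition S1.1.** *The equilibrium is GAS provided that it is the only nonempty compact invariant subset of $\mathcal X$.*

*Proof.* Fix a compact set of initial states in $\mathcal X$. Since $\dot v\le\alpha\mu v$, solutions exist for all $t\ge0$, and for $t\ge1$
$$y(t)\ge c_0v(t),\qquad c_0:=kg\int_0^1h(s)e^{-\alpha\mu s}ds>0 .$$
Here $c_0>0$ because $h$ is analytic, nonnegative and not identically zero. It follows that $v\le\max\{v(0)e^{\alpha\mu},\mu/c_0\}$. Hence $x$ is uniformly bounded, and $|m|\le M$ for some $M$.

If $\psi>M$, then $\log u=r(m-\psi)<0$ and $\dot\psi<0$. So $\psi\le\max\{\psi(0),M\}$, which bounds $u$ away from zero.

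The forward orbit of the compact set thus has compact closure in $\mathcal X$. Its $\omega$-limit set is nonempty, compact and invariant, and attracts it uniformly. By hypothesis, this limit set is the equilibrium. Uniform attraction of a neighborhood, together with continuous dependence on initial data, also gives Lyapunov stability. ◇

Let $\mathcal A\subset\mathcal X$ be a nonempty compact invariant set. Solutions in $\mathcal A$ are bounded on $\mathbb R$, so variation of constants from $-\infty$ gives
$$\dot u=ru(1-h*u),\qquad m=\bar h*(u-1). \tag{3}$$

We will use the following form of the invariance principle.

**Proposition S1.2.** *Let $V$ be continuous on $\mathcal A$, nonincreasing along solutions, and constant along no solution other than the equilibrium. Then $\mathcal A$ is the equilibrium.*

*Proof.* The function $V$ is constant on each of the two limit sets of any solution in $\mathcal A$. Both sets are therefore the equilibrium. Then $V$ has the same limit at $-\infty$ and $+\infty$, so it is constant along the solution. ◇

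### S1.3 Storage functions

Let $F$ be a proper real rational function with poles in $\operatorname{Re}s<0$, and let $f$ be bounded and continuous on $\mathbb R$. We write $Ff$ for the bounded response of $F$ to $f$.

The positive real lemma [15] has the following consequence. Suppose that $\beta\ge0$, that $F$ has no pole in $\operatorname{Re}s\ge-\beta/2$, and that $\operatorname{Re}F(i\nu-\beta/2)\ge0$ for all real $\nu$. Then there is a quadratic form $W\ge0$ in the state of a minimal realization of $F$ such that
$$\dot W+\beta W\le f\cdot Ff. \tag{4}$$
This is the usual statement applied to $F(s-\beta/2)$.

Below, $f$ is always obtained from $u-1$ by a stable filter. By dominated convergence, $f$ and $W$ are then continuous functions of the state on $\mathcal A$.

## S2 Global stability up to the threshold

Suppose that $R,\omega>0$ satisfy $i\omega+RH(i\omega)=0$. Define
$$\lambda=\frac{\omega^2}{R},\qquad Z(s)=\frac1R+\frac{H(s)}{\lambda}-\frac{1-H(s)}{s},\qquad K(s)=\frac{1-sH(s)/\lambda}{Z(s)} .$$
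The numerator and denominator of $K$ both vanish at $\pm i\omega$, and common factors are cancelled. The function $K$ is proper because $Z(\infty)=1/R$.

**Theorem S2.1.** *Assume that there are $\kappa\in\mathbb R$ and $\beta>0$ with the following properties.*

- **(C1)** *For all $\nu>0$, $\ \dfrac1R+\dfrac{\operatorname{Im}H(i\nu)}{\nu}+\kappa\operatorname{Re}H(i\nu)\ge0$.*
- **(C2)** *$h\le\beta\bar h$ on $[0,\infty)$, and $4\beta Z(0)>H(R)(1+\beta/R)^2$.*
- **(C3)** *$K$ has no pole in $\operatorname{Re}s\ge-\beta/2$, and $c:=\inf_{\nu\in\mathbb R}\operatorname{Re}K(i\nu-\beta/2)>\lambda+\beta/2$.*

*Then $R=\bar r$, and the equilibrium of (1) is GAS for all $0<\alpha\le\bar\alpha$ and all $k>0$.*

*Proof.* If $i\nu+rH(i\nu)=0$ with $\nu>0$, then (C1) reads $1/R\ge1/r$. Hence $R=\bar r$. Moreover $\omega/R=\int_0^\infty h(t)\sin(\omega t)\,dt\le\omega\tau$, so $R\tau\ge1$.

Fix $r\le R$ and a solution in a compact invariant set $\mathcal A$. Put $\rho=r/R$ and $\varepsilon=1-\rho\ge0$, and define
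$$a=\rho u,\qquad w=a-\rho,\qquad p=-h*w,\qquad f=(a-1)p,$$
$$L=1+\lambda\Big(\bar h*w-\frac wR\Big),\qquad \zeta=Zw .$$
By (3), $\dot a=Rap$. Also $\frac{d}{dt}(\bar h*w)=w+p$. These relations and the definition of $Z$ give
$$\dot L=\lambda(w-f),\qquad 1-L=p+\lambda\zeta. \tag{5}$$
Differentiating the second relation yields
$$f=\dot\zeta+w+\dot p/\lambda=\dot\zeta+K\zeta. \tag{6}$$

To motivate what follows, take $\rho=1$ and discard $\zeta$. Then $(u,L)$ solves the Lotka–Volterra system $\dot u=Ru(1-L)$, $\dot L=\lambda(u-1)L$. We will correct its first integral to account for $\zeta$.

*Step 1: $L$ is positive and $\dot L\ge-\beta L$.* Since $1-p=h*a+\varepsilon$,
$$w-f=(a-1)(h*a)+\varepsilon a\ \ge\ (a-1)(h*a).$$
Since $R\tau\ge1$ and $\rho\le1$,
$$L=1-\lambda\rho(\tau-1/R)+\lambda(\bar h*a-a/R)\ \ge\ \lambda\big(Z(0)+\bar h*a-a/R\big).$$
By (3), $\dot a\le Ra$, so $a(t-s)\ge e^{-Rs}a(t)$ for $s\ge0$. The kernels $h$ and $\beta\bar h-h$ are nonnegative. Therefore
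$$\begin{aligned}
\frac{\dot L+\beta L}{\lambda}&\ge\beta Z(0)+a\,(h*a)+(\beta\bar h-h)*a-\frac{\beta a}{R}\\
&\ge\beta Z(0)+H(R)\big(a^2-(1+\beta/R)a\big)\\
&\ge\beta Z(0)-\tfrac14H(R)(1+\beta/R)^2=:\delta .
\end{aligned}$$
Condition (C2) says that $\delta>0$. As $L$ is bounded on $\mathbb R$, integration from $-\infty$ gives $L\ge\lambda\delta/\beta>0$.

*Step 2: an exact identity.* The second relation in (5) implies
$$w-f=(a-1)(L+\lambda\zeta)+\varepsilon,\qquad (a-1)(1-L)=f+\lambda(a-1)\zeta .$$
Divide the first equality by $L$. In the term containing $\zeta$, write $1/L=1+(1-L)/L$ and use the second equality. This gives
$$\frac{\dot L}{\lambda L}=(a-1)(1+\lambda\zeta)+\frac{\lambda}{L}\big(f\zeta+\lambda(a-1)\zeta^2\big)+\frac\varepsilon L .$$
Now $a-1=w-\varepsilon$ and $1/L-1-\lambda\zeta=p+(1-L)^2/L$. Hence
$$\frac{\dot L}{\lambda L}=(w+\varepsilon p)+\lambda w\zeta+\frac{\lambda}{L}\big(f\zeta+\lambda(a-1)\zeta^2\big)+\varepsilon\frac{(1-L)^2}{L}. \tag{7}$$

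*Step 3: the Lyapunov function.* The last term of (7) is nonnegative. The first is a derivative:
$$w+\varepsilon p=\frac{d}{dt}\Big(\bar h*w-\frac\rho R\log u\Big).$$

For the second term, put $\kappa_1=\kappa-1/\lambda$ and $\Pi=Z+\kappa_1H$. The left side of (C1) is $\operatorname{Re}\Pi(i\nu)$. By (4) with zero shift, there is $W_1$ with $\dot W_1\le w\cdot\Pi w$. Since $\zeta=\Pi w+\kappa_1p$ and $wp=\frac\rho R\frac d{dt}(u-\log u)$,
$$w\zeta\ge\frac d{dt}\Big(W_1+\frac{\kappa_1\rho}{R}(u-\log u)\Big).$$

For the third term, (C3) and (4) provide $W_2\ge0$ with $\dot W_2+\beta W_2\le\zeta\cdot K\zeta-c\zeta^2$. Put $S=W_2+\zeta^2/2\ge0$. By (6),
$$f\zeta\ge\dot S+\beta S+(c-\beta/2)\zeta^2 .$$
Step 1 gives $\frac d{dt}(S/L)\le(\dot S+\beta S)/L$. We also have $a-1\ge-1$.

Inserting these estimates in (7), we find that
$$V=-\frac{\log L}{\lambda}+\bar h*w-\frac\rho R\log u+\lambda\Big(W_1+\frac{\kappa_1\rho}R(u-\log u)+\frac SL\Big)$$
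satisfies
$$\dot V\le-\lambda\Big(c-\lambda-\frac\beta2\Big)\frac{\zeta^2}{L}.$$

*Step 4: conclusion.* If $V$ is constant along a solution, then $\zeta\equiv0$, and $f\equiv0$ by (6). Thus $(a-1)\dot a=Raf=0$, so $a$ is constant. Equation (3) then forces $u\equiv1$, and hence $x\equiv x^*$. Propositions S1.2 and S1.1 finish the proof. ◇

## S3 Networks that satisfy the conditions

### S3.1 Two and three species

**Theorem S3.1.** *Let $B=e_1$ and $C=e_d^T$. Assume that $d=2$, or that $d=3$ and $A_{31}=0$. Write*
$$Q(s):=\det(I-sA^{-1})=1+q_1s+q_2s^2+q_3s^3,$$
*with $q_3=0$ when $d=2$. Then the equilibrium is GAS if and only if*
$$\alpha\mu_b\le\bar r=\frac{q_1q_2-q_3}{q_2^2}.$$

*Proof.* The relevant cofactor of $sI-A$ is constant, so $H=1/Q$. Rescale time so that $q_2=1$.

*Bounds on the coefficients.* Let $M$ be a matrix of size at most three with $M_{ij}M_{ji}\ge0$. Then $(\operatorname{tr}M)^2$ is at least three times the sum of its principal minors of order two. Apply this to the nonnegative matrix $T=-A^{-1}$ and, when $d=3$, to $-A$. We obtain
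$$q_1^2\ge3,\qquad q_1q_3\le\tfrac13 .$$
Set $R=q_1-q_3$ and $\beta=3/q_1$. Since $q_3\le q_1/9$, we have $R\ge8q_1/9$. Therefore
$$R^2\ge\tfrac{64}{27},\qquad Rq_3\le\tfrac13,\qquad \beta q_3\le\tfrac13,\qquad \beta R\ge\tfrac83,\qquad \beta/R\le\tfrac98. \tag{8}$$

The polynomial $Q$ can be written as $Q=Rs+(1+s^2)(1+q_3s)$. Hence $i+RH(i)=0$, so $\omega=1$ and $\lambda=1/R$. Substitution gives
$$Z=\frac{(1+s^2)(1-Rq_3+q_3s)}{RQ},\qquad K=R+\frac{R^2q_3}{1-Rq_3+q_3s}.$$

*Condition (C1).* Put $\xi=1-\nu^2$, so that $Q(i\nu)=\xi+i\nu(R+q_3\xi)$. Choose $\kappa=R-q_3$. The left side of (C1), multiplied by $R|Q(i\nu)|^2$, is
$$\xi^2+(1-\xi)(R+q_3\xi)^2-R(R+q_3\xi)+\kappa R\xi=\xi^2\big(1-2Rq_3+q_3^2\nu^2\big).$$
This is nonnegative by (8).

*Condition (C2).* Since $\operatorname{tr}T=q_1$, there is an index $j$ with $T_{jj}\ge1/\beta$. Put $P(t)=(e^{At})_{jj}$. The matrices $T$ and $e^{At}$ are nonnegative, so
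$$\int_t^\infty P=(Te^{At})_{jj}\ge T_{jj}P(t)\ge P(t)/\beta .$$
The transform of $P$ is $\Delta_j(s)/\det(sI-A)$, where $\Delta_j$ is the principal minor that omits $j$. This minor is the characteristic polynomial of a Metzler Hurwitz matrix of size at most two. Its roots are real and negative, so $1/\Delta_j$ is the transform of a nonnegative function. Thus $h$ is the convolution of $P$ with a nonnegative function. Such a convolution preserves the displayed inequality, and $h\le\beta\bar h$ follows.

Next, $Q(R)\ge2R^2$, so (8) gives
$$\frac{4\beta Z(0)}{H(R)}=\frac{4\beta(1-Rq_3)Q(R)}{R}\ge\frac{128}{9}>\Big(\frac{17}{8}\Big)^2\ge\Big(1+\frac\beta R\Big)^2 .$$

*Condition (C3).* If $\operatorname{Re}s\ge-\beta/2$, then $\operatorname{Re}(1-Rq_3+q_3s)\ge1/2$. So $K$ has no pole there, and $c\ge R$. Finally,
$$R\Big(R-\frac\beta2\Big)\ge\frac7{16}R^2\ge\frac{28}{27}>1,$$
which says that $R>\lambda+\beta/2$.

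Theorem S2.1 now gives GAS for $r\le R$. For $r>R$, the Routh–Hurwitz criterion shows that $sQ(s)+r$ has a root with positive real part. Undoing the change of time unit gives the stated formula. ◇

**Remark S3.2.** If the actuated species is itself controlled, that is $B=C^T=e_1$, then the equilibrium is GAS for every $\alpha$ and every $d$, by a classical argument. There is a positive diagonal matrix $D$ with $D_{11}=1$ and $A^TD+DA$ negative definite [16]. With $\tilde x=x-x^*$, the Volterra function $\frac12\tilde x^TD\tilde x+\frac k\alpha(v-v^*\log v)$ has derivative $\tilde x^TDA\tilde x$, and Propositions S1.2 and S1.1 apply. Together with Theorem S3.1, this settles every network of at most two species with one actuated and one controlled species.

### S3.2 Networks with a slow species

**Theorem S3.3.** *Let $G$ be the normalized transfer function of any network satisfying our assumptions. There is $\gamma_0>0$, depending only on $G$, with the following property. If $0<\gamma<\gamma_0$ and*
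$$H(s)=\frac{\gamma}{s+\gamma}\,G(s),$$
*then $\bar\alpha$ is finite, the equilibrium is GAS for all $0<\alpha\le\bar\alpha$, and it is unstable for $\alpha$ slightly larger than $\bar\alpha$.*

*Proof.* Let $h_0$ be the density with transform $G$, and rescale time so that its mean is $1$. Then
$$G(s)=1-s+G_2s^2-G_3s^3+\cdots,\qquad G_2\ge\tfrac12,\quad G_3>0 .$$
The function $\bar G=(1-G)/s$ is the transform of the probability density $\bar h_0$, and
$$\frac{1-H}{s}=\bar G+\frac H\gamma. \tag{9}$$
Write $G(i\nu)=\phi(\xi)-i\nu\sigma(\xi)$ with $\xi=\nu^2$. The functions $\phi$ and $\sigma$ are smooth and bounded on $[0,\infty)$, with
$$\phi=1-G_2\xi+O(\xi^2),\qquad \sigma=1-G_3\xi+O(\xi^2).$$

For small $\omega>0$, abbreviate $\phi_\omega=\phi(\omega^2)$ and $\sigma_\omega=\sigma(\omega^2)$, and set
$$\gamma=\frac{\omega^2\sigma_\omega}{\phi_\omega},\qquad R=\frac1{\sigma_\omega},\qquad \beta=\gamma .$$
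Every small $\gamma>0$ is obtained in this way. One checks that $i\omega+RH(i\omega)=0$ and $\lambda=\gamma\phi_\omega$. All limits below are taken as $\omega\to0$, so that $\gamma\sim\omega^2$ and $R\to1$.

*Condition (C1).* Put $\kappa=(1+\eta)/\gamma$. By (9), the left side of (C1) is $F(\xi)/(\xi+\gamma^2)$, where
$$F(\xi)=(\xi+\gamma^2)\big(\sigma_\omega-\sigma(\xi)\big)+\eta\big(\gamma\phi(\xi)-\xi\sigma(\xi)\big).$$
We have $F(\omega^2)=0$. In $F'(\omega^2)$, the coefficient of $\eta$ tends to $-1$ and the remaining term is $O(\omega^2)$. We can therefore choose $\eta=O(\omega^2)$ so that $F'(\omega^2)=0$.

Then $F\to\xi(1-\sigma(\xi))$ in $C^2[0,1]$, and the limit has second derivative $2G_3>0$ at zero. So, for small $\omega$, the function $F$ is convex on a fixed interval $[0,\xi_1]$. Because of its double zero at $\omega^2$, it is nonnegative there.

On $[\xi_1,\infty)$, the quotient $F/(\xi+\gamma^2)$ converges uniformly to $1-\sigma$. This limit has a positive lower bound, because
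$$\sigma(\nu^2)=\int_0^\infty h_0(t)\frac{\sin\nu t}{\nu}\,dt<1$$
and $\sigma$ vanishes at infinity.

*Condition (C2).* Equation (9) gives $\gamma\bar h-h=\gamma\bar h_0\ge0$. It also gives the first of the two identities
$$\begin{aligned}
(s+\gamma)Z&=(s+\gamma)(\sigma_\omega-\bar G)+(\phi_\omega^{-1}-1)G,\\
(s+\gamma)(1-sH/\lambda)&=s+\gamma-sG/\phi_\omega .
\end{aligned} \tag{10}$$
Hence $4\beta Z(0)\sim4G_2\gamma$, whereas $H(R)(1+\beta/R)^2\sim G(1)\gamma$. The required inequality follows from $4G_2\ge2>G(1)$.

*Condition (C3).* Let $\Delta$ be the monic Hurwitz denominator of $G$, of degree $n$. Multiplied by $\Delta$, both expressions in (10) are polynomials of degree $n+1$ divisible by $s^2+\omega^2$. The two quotients converge coefficientwise to
$$\Delta\,\frac{1-\bar G}{s}\qquad\text{and}\qquad\Delta\,\bar G,$$
which are monic of degree $n-1$. The first has no zero in $\operatorname{Re}s\ge0$. Indeed, $|\bar G(s)|<1$ there for $s\ne0$, and $(1-\bar G)/s$ equals $G_2$ at zero.

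It follows that the poles of $K$ stay in a fixed half-plane $\operatorname{Re}s\le-\delta_0<0$. Moreover, $K(i\nu-\gamma/2)$ converges uniformly in $\nu$ to $K_0(i\nu)$, where $K_0=(1-G)/(1-\bar G)$. Using $1-G=s\bar G$, we obtain
$$\operatorname{Re}K_0(i\nu)=\frac{1-\operatorname{Re}G(i\nu)}{|1-\bar G(i\nu)|^2}>0\qquad(\nu\ne0).$$
Also $K_0(0)=1/G_2$ and $K_0(\infty)=1$. So $c$ has a positive limit, while $\lambda+\beta/2\to0$.

Theorem S2.1 applies. It remains to prove instability just above $R$. The zero of $s+rH(s)$ that equals $i\omega$ at $r=R$ satisfies
$$\frac{ds}{dr}=\frac{i\omega}{R\big(1-i\omega H'(i\omega)/H(i\omega)\big)}=\frac{i\omega}{R\big(2+2i\omega+O(\omega^2)\big)} .$$
The real part of this derivative is positive for small $\omega$. ◇

## S4 Cascades of arbitrary length

**Proposition S4.1.** *Let $H(s)=\prod_{j=1}^n(1+\tau_js)^{-1}$ with $n\ge2$ and $\tau_1\ge\tau_j>0$ for all $j$. Put $\theta=(\tau_2+\dots+\tau_n)/\tau_1$. The equilibrium is GAS if*
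$$\alpha<\max\Big\{\frac14,\frac{2-\theta}{2+2\theta}\Big\}\,\bar\alpha .$$

*Proof.* Write $1/H=1+\tau s+q_2s^2+\cdots$. If $s/H+r$ is Hurwitz, its second Hurwitz determinant, taken in reverse order of the coefficients, gives $rq_2<\tau$. Hence $\bar r\le\tau/q_2$. Fix a solution in a compact invariant set, and put $w=u-1$.

*Case $\theta\le1$.* The maximum in the statement is its second entry. Since $q_2\ge\theta\tau_1^2$, we have $\bar r\le(1+\theta)/(\theta\tau_1)$. The hypothesis therefore implies $1/r>2\theta\tau_1/(2-\theta)$.

Put $\gamma=1/\tau_1$, $G=(1+\tau_1s)H$ and $\bar G=(1-G)/s$. Since $\bar G$ is the transform of a nonnegative function, on the line $\operatorname{Re}s=-\gamma/2$ we have
$$|\bar G(s)|\le\bar G(-\gamma/2)=2\tau_1\Big(\prod_{j\ge2}\Big(1-\frac{\tau_j}{2\tau_1}\Big)^{-1}-1\Big)\le\frac{2\theta\tau_1}{2-\theta}.$$
By (4), there are $c>0$ and $W\ge0$ with
$$\dot W+\gamma W\le w\cdot(1/r-\bar G)w-cw^2 .$$
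Define $L=1+\gamma(\bar h*w-w/r)$ and $E=e^{-\gamma\psi}$. Equations (2) and (3) give
$$\dot L=\gamma w(1+h*w),\qquad \dot E=-\gamma wE\le\gamma E .$$
Using (9), we get $\frac d{dt}(EL)=\gamma^2E\,w\cdot(1/r-\bar G)w$. Thus $V=E(\gamma^2W-L)$ satisfies $\dot V\le-c\gamma^2Ew^2$, and Proposition S1.2 applies.

*Case $\theta>1$.* Now $2q_2=\tau^2-\sum_j\tau_j^2\ge\tau(\tau-\tau_1)\ge\tau^2/2$. So $\bar r\tau\le4$, and the hypothesis gives $r\tau<1$. This range is handled by the classical estimate of extrema that goes back to Wright [6], which we include for completeness.

Let $M_+=\sup\log u$ and $M_-=-\inf\log u$. Both are nonnegative by (2), since $\psi$ is bounded. By (3),
$$-\tau(1-e^{-M_-})\le m\le\tau(e^{M_+}-1).$$
The same bounds hold for $\psi$. Otherwise, the equation $\dot\psi=e^{r(m-\psi)}-1$ would make $\psi$ unbounded in backward time.

Integration by parts gives $m=\bar h*\dot\psi=\psi-h*\psi$, so $\log u=-r\,h*\psi$. Hence $M_+\le1-e^{-M_-}$ and $M_-\le e^{M_+}-1$, which combine to
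$$M_+\le1-\exp(1-e^{M_+}).$$
As a function of $M_+$, the right side vanishes at zero and has derivative less than $1$ for $M_+>0$. So $M_+=M_-=0$.

In both cases, Proposition S1.1 completes the proof. ◇

## S5 A feedforward loop that is only locally stable

**Theorem S5.1.** *Let $B=e_1$, $C=e_3^T$, $b=0$ and*
$$A=\begin{pmatrix}-N&0&0\\ N/4-1&-1&0\\ 1&1&-N\end{pmatrix}.$$
*For all sufficiently large $N$, the following statements hold.*

1. *The equilibrium is locally exponentially stable for all $0<r\le N^2/4$.*
2. *If $r\ge N^{3/2}$, every solution with $x(0)=0$ and $0<v(0)\le v^*$ satisfies $\liminf_{t\to\infty}y(t)\le\mu/4$.*

*Proof.* The normalized transfer function is
$$H(s)=\frac{N(4s+N)}{(s+1)(s+N)^2}=\frac{4N}{(s+N)^2}\Big(1+\frac{N/4-1}{s+1}\Big).$$

*Statement 1.* The characteristic polynomial is $s^4+a_1s^3+a_2s^2+a_3s+a_4$, with
$$a_1=2N+1,\qquad a_2=N^2+2N,\qquad a_3=N^2+4Nr,\qquad a_4=N^2r .$$
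If $r\le N^2/4$, then $a_1a_2-a_3\ge N^3+4N^2+2N$. Therefore
$$a_3(a_1a_2-a_3)>4N^2r(N^2+4N+2)>a_1^2a_4,$$
which is the Routh–Hurwitz condition.

*Statement 2.* For $N\ge4$, the formula for $H$ yields
$$h(t)\ge4Nte^{-Nt},\qquad \tau=1-\frac2N\le1,\qquad H(r/2)\le\frac{16N}{r^2},$$
and also $\bar h(t)\le H(-\tfrac12)e^{-t/2}\le2e^{-t/2}$.

For $t<0$, set $u(t)=0$ and $\psi(t)=\psi(0)-t$. Since $x(0)=0$, for $t\ge0$ we have
$$y/\mu=h*u,\qquad m=\bar h*u-\tau=\psi-h*\psi,\qquad \log u=-r\,h*\psi .$$

We need two uniform bounds. First, $\psi\ge-\tau\ge-1$ on $\mathbb R$. This holds for $t\le0$ because $u(0)\le1$. It persists because $\psi<-\tau\le m$ would imply $u>1$, and hence $\dot\psi>0$.

Second, $u\le r^2$. Indeed, $\dot u\le ru$ gives $u\le e$ on $[0,1/r]$. For $t\ge1/r$, since $r\ge N$, it gives
$$(h*u)(t)\ge u(t)\int_0^{1/r}4Nse^{-(N+r)s}ds\ge\frac{2N}{e^2r^2}\,u(t)\ge\frac{u(t)}{r^2}.$$
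So $u$ cannot rise above $r^2$.

Call a time $t_0\ge0$ *quiet* if $u(t_0)\le1$ and
$$\int_{-\infty}^{t_0}h(t-s)u(s)\,ds\le\tfrac14\qquad\text{for all }t\ge t_0 .$$
The time $0$ is quiet, and $y\le\mu/4$ at every quiet time. Put $M=r/(200N)$. Since $N\le r^{2/3}$, we have $M\ge r^{1/3}/200$. It suffices to show that every quiet time $t_0$ is followed by another one at least $M/2$ later. The largeness of $N$ required below is uniform over $r\ge N^{3/2}$.

Let $t_1>t_0$ be the first time at which $h*u=1/2$. It exists, since otherwise $u$ would grow exponentially. On $[t_0,t_1]$ we have $\dot u\ge ru/2$. As $t_0$ is quiet, it follows that $\frac14\le u(t_1)H(r/2)$. Hence
$$u(t_1)\ge P:=\frac{r^2}{64N}.$$
While $u$ increases from $1$ to $u(t_1)$, the bound $\dot u\le ru$ gives $\dot\psi\ge(1-1/u)\dot u/r$. For large $N$, we conclude that
$$\psi(t_1)\ge-1+\frac{P-1-\log P}{r}\ge M .$$

Put $t_2=t_1+M/2$. Since $\dot\psi\ge-1$, we have $\psi\ge M/2$ on $[t_1,t_2]$. Markov's inequality gives $\int_0^2h\ge1/2$. Therefore, on $[t_1+2,t_2]$,
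$$h*\psi\ge M/4-1\ge1,\qquad\text{and so}\qquad u\le e^{-r}.$$
Consequently, for $t\ge t_2$ and large $N$,
$$\int_{-\infty}^{t_2}h(t-s)u(s)\,ds\le r^2\,\bar h(M/2-2)+e^{-r}\le2r^2e^{1-M/4}+e^{-r}\le\tfrac14 .$$
Thus $t_2$ is quiet. ◇
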